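\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{More frequencies than degrees of freedom: quasi-periodic trajectories and the latent dimension of Poisson neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many independent frequencies the latent space of a Poisson neural network (PNN) can carry. By Herman's lemma, a smoothly parameterized quasi-periodic torus of a symplectic map of $\R^{2d}$ has at most $d$ frequencies. The autoencoder version of a PNN only calls for a continuous parameterization, and we prove that the bound then fails by a factor of almost two. For $d\ge4$ we construct an entire symplectic diffeomorphism of $\R^{2d}$ for which almost every orbit is quasi-periodic with $2d-3$ independent frequencies and is dense in an embedded torus of that dimension. For $d\ge5$ we construct an entire Hamiltonian with the same property and $2d-4$ frequencies. Both numbers are within two of the optimum. The tori are H\"older continuous with every exponent below $1/2$, whereas an exponent above $(d+1)/(d+2)$ restores the classical bound. Consequently, for a dense set of frequency vectors, data with $k$ frequencies have an exact model of latent dimension at most $k+4$, against $2k$ with a Lipschitz encoder.
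\end{abstract}

\begin{IEEEkeywords}
Poisson neural networks, latent dimension, quasi-periodic motion, Herman's lemma, Anosov--Katok method.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} learning models for dynamical systems encode the observed state in a latent space and let it evolve there by a Hamiltonian flow or a symplectic map \cite{hnn,sympnets,feng}. The Poisson neural networks (PNNs) of Jin, Zhang, Kevrekidis and Karniadakis \cite{pnn} are of this kind. Their primary architecture conjugates an extended symplectic map by an invertible network. Their alternative architecture places a symplectic map of $\R^{2d}$ between an encoder and a decoder, which in the approximation theory of \cite{pnn} range over continuous maps.

A distinctive observation of \cite{pnn} is that the data need not come from a conservative system. A single unknotted periodic trajectory of any autonomous system fits in latent dimension $2$, and the authors suggest raising the latent dimension in order to go beyond periodic motion. The next case is a quasi-periodic trajectory with $k$ independent frequencies. How large must $2d$ be? Equivalently, how many independent frequencies can an orbit of a symplectic map of $\R^{2d}$ have?

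Classical mechanics suggests one frequency per degree of freedom. This is the count in the Liouville--Arnold theorem and in KAM theory. Its general form is Herman's lemma \cite{herman,bhs,sevryuk}: for an exact symplectic form, a smoothly parameterized quasi-periodic torus is isotropic, so that $k\le d$. The known smooth tori with $k>d$ live in manifolds whose symplectic form is not exact, see \cite{bhs,garay}. A trajectory, however, is quasi-periodic as soon as the parameterization is continuous. At that level of generality the bound we know of is Cartwright's \cite{cartwright}, which allows $n-1$ frequencies for an autonomous system in $\R^n$ and makes no use of a symplectic structure. At the other extreme, Anosov and Katok \cite{ak} built area-preserving maps of the disc that are measurably isomorphic to translations of tori of any dimension. Their isomorphisms are discontinuous and give no embedded tori.

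In this paper we show that the classical count is wrong for continuous tori, even if the system is entire. We construct symplectic maps with $2d-3$ frequencies and Hamiltonian flows with $2d-4$, and we show that $2d-1$ and $2d-2$, respectively, cannot be exceeded. The phenomenon is not confined to exceptional orbits, since the tori fill a set of full Lebesgue measure. To our knowledge, no example with $k>d$ was known in $\R^{2d}$, even for a single torus of a $C^\infty$ map.

The construction follows the approximation by conjugation method of \cite{ak}, with entire conjugacies as in \cite{fk,ff}. Its main new ingredient is an approximation of volume-preserving maps by symplectic maps with one more degree of freedom. Katok's basic lemma \cite{katok} gives approximation outside a set of small measure, but that set cuts through the tori. Ours holds in H\"older norm on whole leaves of codimension two, for most leaves. The image of each leaf is a fast spiral, a device due to Nash \cite{nash} and used for symplectic immersions by Gromov \cite[Sec.~3.4.2]{pdr}. The passage to entire maps uses Anders\'en--Lempert theory \cite{al,forstneric}. Our H\"older rigidity statement combines Herman's argument with Gromov's non-embedding theorem for Heisenberg groups \cite{gromov}, in the form given by Haj{\l}asz, Mirra and Schikorra \cite{hms}.

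Section~\ref{sec:prelim} collects the definitions and two classical tools. Section~\ref{sec:theory} states the theorems and derives their consequences for PNNs, Section~\ref{sec:examples} spells out some cases, and Section~\ref{sec:summary} lists what remains open. The constructions and proofs occupy the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Symplectic maps and Hamiltonian flows}

We give $\R^{2d}$ the form $\omega=\sum dp_i\wedge dq_i$, and $\C$ the form $d(\mathrm{Re}\,z)\wedge d(\mathrm{Im}\,z)$. A Hamiltonian $H$ has the vector field $X_H$ given by $\dot p=-H_q$, $\dot q=H_p$, and the flow $\phi_H^t$. Symplectic maps and Hamiltonians are always $C^\infty$. A real function is \emph{entire} if it extends holomorphically to $\C^{2d}$, and a diffeomorphism is entire if it and its inverse do. We write $\mathcal E$ for the group of entire symplectic diffeomorphisms of $\R^{2d}$. Further, $\T=\R/\Z$, $\R_+=(0,\infty)$, and $|A|$ is the Lebesgue measure of a set $A$.

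\subsection{Quasi-periodic tori}

\begin{definition}
A quasi-periodic $k$-torus of a map $\Phi$ is a continuous injective map $u:\T^k\to\R^{2d}$ such that
\begin{equation*}
\Phi(u(\tau))=u(\tau+\alpha),
\end{equation*}
where $1,\alpha_1,\dots,\alpha_k$ are rationally independent. For a Hamiltonian $H$ we require instead $\phi_H^t(u(\tau))=u(\tau+t\alpha)$ for all $t\in\R$, where $\alpha_1,\dots,\alpha_k$ are rationally independent. In either case the frequency vector $\alpha$ is called nonresonant.
\end{definition}

Every orbit on the torus is dense in it. Hence $k$ is the topological dimension of the orbit closure, and none of the frequencies is redundant.

\subsection{Immersions and complete vector fields}

We use the following two results, for which see \cite{hirsch,em} and \cite[Sec.~4.8]{forstneric}, respectively.

\begin{theorem}[Smale, Hirsch]\label{thm:sh}
Let $N$ be a connected noncompact manifold without boundary and $M$ a manifold of the same dimension. Two immersions $N\to M$ whose differentials are homotopic through fiberwise injective bundle maps $TN\to TM$ are joined by a smooth family of immersions.
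\end{theorem}

\begin{theorem}[Anders\'en, Lempert]\label{thm:al}
Let $V$ belong to the real Lie algebra generated by some complete holomorphic vector fields on $\C^N$. If the flow of $V$ exists on a compact set $K$ for $0\le t\le t_0$, then its time-$t_0$ map is a uniform limit on $K$ of compositions of real-time flow maps of the generators.
\end{theorem}

\section{Learning theory for quasi-periodic trajectories}\label{sec:theory}

\subsection{Systems with many frequencies}

For $k\le d$, a product of plane rotations puts almost every point on a quasi-periodic $k$-torus. Our main results extend this range to almost the whole dimension of the phase space.

\begin{theorem}\label{thm:map}
Let $d<k\le 2d-3$ and let $O\subset\T^k$ be a nonempty open set. There are an entire symplectic diffeomorphism $\Phi$ of $\R^{2d}$ and a nonresonant $\alpha\in O$ such that almost every point of $\R^{2d}$ lies on a quasi-periodic $k$-torus $u$ of $\Phi$ with frequency vector $\alpha$. Moreover, $u\in C^\beta$ for every $\beta<1/2$.
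\end{theorem}

\begin{theorem}\label{thm:flow}
Let $d<k\le 2d-4$ and let $O\subset\R^k$ be a nonempty open set. There are an entire Hamiltonian $H$ on $\R^{2d}$ and a nonresonant $\alpha\in O$ such that almost every point of $\R^{2d}$ lies on a quasi-periodic $k$-torus $u$ of $H$ with frequency vector $\alpha$. Moreover, $u\in C^\beta$ for every $\beta<1/2$.
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:main}.
\end{proof}

The mechanism for maps is as follows. Fill $\R^{2d}$, up to a null set, with smooth $k$-tori with angles $(x,y)\in\T\times\T^{k-1}$, on which a Hamiltonian circle action translates $x$. The twist $(x,y)\mapsto(x,y+2qx\,e_j)$ commutes with the rotations of order $q$, but it changes the direction of the circle inside the torus. By alternating such twists with tiny changes of the rotation number, we make the frequency vector nonresonant in the limit. The twist need not preserve the restriction of $\omega$ to the torus, so we cannot expect a symplectic map to induce it. We prove that symplectic maps do approximate it in $C^\beta$ for $\beta<1/2$, on most of the tori at once.

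\subsection{Upper bounds}

The number of frequencies above can be improved by at most two, and some roughness of the tori is necessary.

\begin{theorem}\label{thm:upper}
Let $u$ be a quasi-periodic $k$-torus of a symplectic map or of a Hamiltonian, defined near $u(\T^k)\subset\R^{2d}$.
\begin{enumerate}[(i)]
\item We have $k\le 2d-1$.
\item For a Hamiltonian with $d\ge2$, we have $k\le2d-2$.
\item If $u\in C^\beta$ with $\beta>\frac{d+1}{d+2}$, then $k\le d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Latent dimension of PNNs}

Let $\iota:\T^k\to\R^n$ be a smooth embedding, let $\alpha\in\T^k$ be nonresonant, and consider the data $x_i=\iota(i\alpha)$, $i\ge0$. Such data arise by sampling a quasi-periodic trajectory on a smooth invariant torus of an arbitrary autonomous system.

\begin{definition}
An exact model of latent dimension $2d$ consists of continuous maps $\theta:\R^n\to\R^{2d}$, $\bar\theta:\R^{2d}\to\R^n$ and a symplectic map $\Phi$ of $\R^{2d}$ such that, for all $i\ge0$,
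\begin{equation*}
\Phi(\theta(x_i))=\theta(x_{i+1}),\qquad \bar\theta(\theta(x_i))=x_i .
\end{equation*}
\end{definition}

These equations say that both terms in the loss of the alternative architecture of \cite{pnn} vanish along the whole trajectory. The prediction $\bar\theta\circ\Phi^i\circ\theta(x_0)$ is then correct for all time.

\begin{corollary}\label{cor:latent}
For the data above, the following hold.
\begin{enumerate}[(i)]
\item The least latent dimension of an exact model with a locally Lipschitz encoder is $2k$. A smooth PNN of the primary architecture that reproduces the data also has latent dimension at least $2k$.
\item Every exact model has $d\ge\lceil (k+1)/2\rceil$.
\item If $k\ge5$, then for a dense set of $\alpha$ and every $\iota$ there is an exact model with $d=\lceil (k+1)/2\rceil+1$, in which $\Phi$ is entire and $\theta\in C^\beta$ for all $\beta<1/2$.
\end{enumerate}
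\end{corollary}
\begin{proof}
The data are dense in $\iota(\T^k)$, so in an exact model $\theta\circ\iota$ is a quasi-periodic $k$-torus of $\Phi$. Conversely, let $u$ be such a torus with frequency vector $\alpha$. Extend $u\circ\iota^{-1}$ to an encoder of the same regularity by a tubular retraction and a cutoff, and extend $\iota\circ u^{-1}$ to a decoder by Tietze's theorem. This gives an exact model. The claims about exact models now follow from Theorems~\ref{thm:map} and~\ref{thm:upper} and the example of $k$ plane rotations.

In the primary architecture, $\theta$ is a diffeomorphism of $\R^n$ and the latent map is $(w,c)\mapsto(\phi(w,c),c)$, with $\phi(\cdot,c)$ symplectic on $\R^{2d}$. The component $c$ is constant along the data, hence on the torus. The component $w$ of $\theta\circ\iota$ is therefore a smooth quasi-periodic $k$-torus of $\phi(\cdot,c)$, and $k\le d$.
\end{proof}

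For the frequency vectors in (iii), the least latent dimension is thus determined up to one degree of freedom. The three maps in (iii) can be approximated uniformly on compact sets by networks, with SympNets \cite{sympnets} for $\Phi$. By (i), the Lipschitz constants of the approximating encoders must tend to infinity.

\section{Examples}\label{sec:examples}

\subsection{The lowest dimensions}

Theorem~\ref{thm:map} first applies in $\R^8$, where it gives five frequencies. Theorem~\ref{thm:flow} first applies to five degrees of freedom, where it gives six. Almost every solution of that system is a real analytic function of time, and all its time derivatives are quasi-periodic. Only the dependence on the six angles is rough. Counting the independent frequencies of a signal can therefore overestimate the number of degrees of freedom of an analytic Hamiltonian system that produces it.

\subsection{A trajectory with twenty frequencies}

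For $k=20$, an exact model with a Lipschitz encoder needs latent dimension $40$. For a dense set of frequency vectors, a H\"older encoder brings this down to $24$. No frequency vector allows less than $22$.

\section{Summary}\label{sec:summary}

A symplectic latent space of dimension $2d$ can carry $2d-O(1)$ independent frequencies. The familiar bound $d$ comes from the regularity of the torus. It does not follow from the regularity of the system, not even for almost every orbit of an entire Hamiltonian.

Three points are not settled here. The first is whether $k=2d-2$ and $2d-1$ for maps, and $k=2d-3$ and $2d-2$ for flows, occur when they exceed $d$. The second is the range of exponents $1/2\le\beta\le(d+1)/(d+2)$. The third is arithmetic: our frequency vectors are rapid limits of rational ones, and we do not know whether Diophantine vectors can occur. We also make no claim that gradient training finds the models of Corollary~\ref{cor:latent}(iii).

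\appendices

\section{Leafwise approximation}\label{app:leaf}

Fix $0<\beta<1/2$. We embed manifolds in Euclidean spaces to define H\"older norms. Let $K$ be a compact subset of a manifold $N$, let $D\subset\C$ be bounded and open, and let $F_n,F$ be smooth maps defined near $K\times D$. We say that $F_n\to F$ \emph{leafwise} on $K\times D$ if the functions
\begin{equation*}
z\mapsto\|F_n(\cdot,z)-F(\cdot,z)\|_{C^\beta(K)}
\end{equation*}
tend to zero in measure on $D$. This convergence comes from a pseudometric. It is preserved by left composition with a fixed smooth map, because that operation is continuous in $C^\beta$. It is also preserved by right composition with $\psi\times\id$ for a diffeomorphism $\psi$, with $K$ replaced by $\psi^{-1}(K)$.

For maps into a symplectic manifold, we write $F\leadsto F'$ if $g_n\circ F\to F'$ leafwise for some compactly supported Hamiltonian diffeomorphisms $g_n$ of the target. By the remark on left composition, this relation is transitive.

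\subsection{Volume-preserving maps of the leaves}

\begin{lemma}\label{lem:tangent}
Let $(N,\omega)$ be a symplectic $2m$-manifold and $D\subset\C$ an open disc. Let $\psi$ be the time-one map of a vector field $Y_t$ with $i_{Y_t}\omega^m=d\gamma_t$, where $\gamma_t$ is a smooth family of forms supported in a fixed compact set. Then, in $N\times D$, we have $\id\leadsto\psi\times\id$ on $K\times D$ for every compact $K\subset N$.
\end{lemma}

\begin{proof}
The diffeomorphisms $\psi$ that satisfy the conclusion form a set closed under composition and under $C^1$ convergence on compact sets.

\emph{Step 1: elementary fields.} Call $\rho X_\kappa$ elementary if $\rho,\kappa\in C_c^\infty(N)$ and $\{\rho,\kappa\}=0$. The flows of $\rho$ and $\kappa$ then commute and preserve both functions. The time-one map of the field is $\psi(w)=\phi_\kappa^{\rho(w)}(w)$. We prove the conclusion for this $\psi$.

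Fix a small $\eps>0$ and an exponent $b$ with $2<b<1/\beta$. Choose finitely many disjoint discs in the unit square with total area above $1-\eps$. Scale this pattern by $\delta$, repeat it periodically, and keep the discs contained in $D$. For small $\delta$ they cover $D$ up to measure $2\eps|D|$. Put $\mu=\delta^{-b}$. The estimates below are for $\delta\to0$ with $\eps$ fixed.

Consider one disc $\Delta$, with center $z_0$ and area $a$, which is comparable to $\delta^2$. Use the action $I=\pi|z-z_0|^2$ and the angle $\vartheta=\arg(z-z_0)/2\pi$. From the sector
\begin{equation*}
2\eps a\le I\le(1-2\eps)a,\qquad \eps\le\vartheta\le1-\eps
\end{equation*}
delete finitely many thin open annuli, leaving a compact set $S$ such that $|S|\ge(1-7\eps)a$ and $I$ varies by less than $\mu^{-2}$ on each component of $S$. Choose $J,\tilde\vartheta,\tilde I\in C_c^\infty(\Delta)$ such that
\begin{itemize}
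\item $J$ is locally constant near $S$, and $|J-I|\le\mu^{-2}$ on $S$;
\item $\tilde\vartheta=\vartheta\in(0,1)$ near the sector $\eps a\le I\le(1-\eps)a$, $\eps\le\vartheta\le1-\eps$;
\item $\tilde I=I$ near the disc $I\le(1-\eps)a$.
\end{itemize}
Apply, in this order, the time-one maps of the Hamiltonians
\begin{equation*}
-\mu J(z)\kappa(w),\qquad -\mu^{-1}\tilde\vartheta(z)\rho(w),\qquad \mu\tilde I(z)\kappa(w).
\end{equation*}
We follow a point of $N\times S$. The first map fixes $z$ and applies $\phi_\kappa^{-\mu J}$ to $w$. The second adds $\rho/\mu$ to $I$, fixes $\vartheta$, and applies $\phi_\rho^{-\vartheta/\mu}$. The point stays in the larger sector, since $b>2$ gives $\|\rho\|_\infty/\mu<\eps a$. The third adds $\mu\kappa$ to $\vartheta$ and applies $\phi_\kappa^{\mu I+\rho}$, where $I$ is the initial action. Altogether $(w,I,\vartheta)$ goes to
\begin{equation*}
\Big(\phi_\kappa^{\rho(w)+\mu(I-J)}\phi_\rho^{-\vartheta/\mu}(w),\ I+\frac{\rho(w)}{\mu},\ \vartheta+\mu\kappa(w)\Big).
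\end{equation*}
As a function of $w$, the first component tends to $\psi$ in $C^1$, uniformly in $z\in S$. The displacement in $\C$ is $O(\delta)$ and its derivative in $w$ is $O(\delta\mu)$. By interpolation its $C^\beta$ norm is $O(\delta\mu^\beta)=O(\delta^{1-b\beta})$, which tends to zero.

Perform the construction in all discs simultaneously. The sets $S$ cover $D$ up to measure $9\eps|D|$. Since $\eps$ is arbitrary, the conclusion holds for $\psi$.

\emph{Step 2: density.} By the Euler and Trotter product formulas, it remains to show that a field $Y$ with $i_Y\omega^m=d\gamma$, where $\gamma$ is compactly supported, is a $C^1$ limit of finite sums of elementary fields with supports in a fixed compact set.

By a partition of unity we may assume that $\gamma$ is supported in a Darboux chart. The constant bivectors $e\wedge f$ with $\omega(e,f)=1$ span $\Lambda^2\R^{2m}$. So we may further assume, in suitable linear symplectic coordinates, that $\gamma=B\,i_{\partial_{p_1}}i_{\partial_{q_1}}\omega^m$ with $B\in C_c^\infty$. Then
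\begin{equation*}
Y=B_{p_1}\partial_{q_1}-B_{q_1}\partial_{p_1}.
\end{equation*}
Convolving $B$ with a radial mollifier and taking Riemann sums, we approximate it in $C^2$ by finite sums of radial functions supported in small balls. For such a function $B=\chi_0(|w|^2)$, with the origin at the center of its ball, we have $Y=\rho X_\kappa$ with
\begin{equation*}
\rho=\chi_0'(|w|^2),\qquad \kappa=\chi_1(|w|^2)(p_1^2+q_1^2).
\end{equation*}
Here the cutoff $\chi_1(|w|^2)$ equals $1$ near the ball. Both functions depend only on the quantities $p_i^2+q_i^2$, so they commute.
\end{proof}

\subsection{Leaves that pass through themselves}

The extra plane also allows two parts of a leaf to cross in projection.

\begin{lemma}\label{lem:immersed}
Let $(W,d\lambda)$ be an exact symplectic $2m$-manifold. Let $N=\T^j\times Q$, where $j\le2m-2$ and $Q\subset\R^{2m-j}$ is open and convex. Let $(f_t,\eta_t):N\to W\times\R$, $0\le t\le1$, be a smooth family of injective maps. Suppose that each $f_t$ is a local diffeomorphism, that $f_t^*(d\lambda)^m$ does not depend on $t$, and that $\eta_0=\eta_1=0$. Then, in $W\times\C$, we have $f_0\times\id\leadsto f_1\times\id$ on $K\times D$ for every compact $K\subset N$ and every bounded open $D\subset\C$.
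\end{lemma}

\begin{proof}
\emph{Step 1: a small disc.} Choose open sets $N'\Subset N''\Subset N$ and a compact neighborhood $K'\subset N'$ of $K$. Put $\lambda_t=f_t^*\lambda$ and $\omega_t=d\lambda_t$. Let $\Psi_t$ be the time-one map of the Hamiltonian $-\eta_t(w)\,\mathrm{Im}\,z$ on $(N,\omega_t)\times\C$, followed by $f_t\times\id$. It is defined and symplectic near $N\times\{0\}$, and
\begin{equation*}
\Psi_t(w,0)=(f_t(w),\eta_t(w)).
\end{equation*}
By injectivity and compactness, there is a disc $D_0$ centered at $0$ such that every $\Psi_t$ embeds $N''\times2D_0$. Note that $\Psi_t=f_t\times\id$ for $t=0,1$.

Following Moser, define $Y_t$ by $i_{Y_t}\omega_t=-\dot\lambda_t$, and let $\psi_{s,t}$ be its local flow from time $s$ to time $t$. Then $\psi_{s,t}^*\lambda_t-\lambda_s$ is exact. Since $\omega_t^m$ does not depend on $t$, the $(2m-1)$-form $i_{Y_t}\omega_t^m$ is closed. It vanishes on $\T^j\times\{\mathrm{pt}\}$ for reasons of degree, so the radial homotopy of $Q$ gives primitives that depend smoothly on $t$.

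Let $s<t$ be so close that $\psi_{s,t'}(N')\subset N''$ and $\psi_{t,t'}(K)\subset K'$ for all $t'\in[s,t]$. This holds whenever $t-s$ is below a fixed positive number. Cut off the primitives in $N''$, leaving them unchanged near $K'$. Apply Lemma~\ref{lem:tangent} in $(N'',\omega_s)\times2D_0$ and transport the resulting diffeomorphisms by $\Psi_s$. This gives
\begin{equation}\label{eq:first}
\Psi_s\leadsto\Psi_s\circ(\psi_{t,s}\times\id)\quad\text{on }K\times D_0 .
\end{equation}

Next, the maps $\Xi_{t'}=\Psi_{t'}\circ(\psi_{s,t'}\times\id)$, $s\le t'\le t$, are symplectic embeddings of $(N',\omega_s)\times2D_0$. For the primitive $\Lambda=\lambda+\mathrm{Re}\,z\,d(\mathrm{Im}\,z)$, the closed form $\Xi_{t'}^*\Lambda-\Xi_s^*\Lambda$ restricts on $N'\times\{0\}$ to $\psi_{s,t'}^*\lambda_{t'}-\lambda_s$, so it is exact. The velocity field of this isotopy is therefore Hamiltonian on its open image. Cutting off the Hamiltonian, we obtain a compactly supported Hamiltonian diffeomorphism $g$ with $g\circ\Psi_s=\Xi_t$ on $K'\times D_0$. It takes the right side of \eqref{eq:first} to $\Psi_t$. Hence $\Psi_s\leadsto\Psi_t$, and by transitivity $\Psi_0\leadsto\Psi_1$ on $K\times D_0$.

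\emph{Step 2: any $D$.} Cover $D$, up to a set of small measure, by disjoint closed discs $D_1,\dots,D_l$ that are smaller than $D_0$. Fix slightly larger concentric closed discs $D_i'$ that are still disjoint. Take $g$ from Step 1 such that $g\circ\Psi_0$ approximates $\Psi_1$ with an error below the differences of these radii, and with an exceptional set whose measure is small compared with $1/l$. Choose $R$ such that $\{|z|<R\}$ contains $D_0$ and the projection of the support of $g$.

There is an area-preserving diffeomorphism $\chi$ of $\C$ that translates each $D_i'$ and takes the centers to points $z_i$ more than $2R$ apart. To obtain it, move the discs rigidly while dilating the set of centers, and cut off the linear Hamiltonians of these motions. Let $g_i$ be $g$ conjugated by the translation by $z_i$. The $g_i$ have disjoint supports, and
\begin{equation*}
(\id\times\chi)^{-1}\circ g_1\circ\dots\circ g_l\circ(\id\times\chi)
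\end{equation*}
gives the required approximation on all the $D_i$ at once.
\end{proof}

We will apply Lemma~\ref{lem:immersed} to a volume-preserving version of the belt trick.

\begin{lemma}\label{lem:belt}
For every $R>0$ there is a smooth family of injective maps
\begin{equation*}
(\Theta_t,\eta_t):\T\times\{\zeta\in\C:|\zeta|<R\}\to(\T\times\C)\times\R
\end{equation*}
such that $\Theta_t$ has Jacobian $1$, $\eta_0=\eta_1=0$, $\Theta_0(x,\zeta)=(x,\zeta)$ and $\Theta_1(x,\zeta)=(x,e^{4\pi\ii x}\zeta)$.
\end{lemma}

\begin{proof}
The maps $\Theta_0$ and $\Theta_1$ agree on the core $\T\times\{0\}$, which is a deformation retract of $\T\times\C$. Along the core, $D\Theta_1$ makes two full turns about a fixed axis, so it is a contractible loop in $SO(3)$. Theorem~\ref{thm:sh} gives a family of immersions $\Theta_t$ joining the two maps.

A generic one-parameter family of curves in a four-manifold has no double points. We can therefore add to the curves $x\mapsto(\Theta_t(x,0),0)$ a $C^1$-small term $(v_t(x),\eta_t(x))$, vanishing for $t=0,1$, that makes them all embedded. Replace $\Theta_t$ by $\Theta_t+v_t$. On a neighborhood of the core independent of $t$, the maps $(\Theta_t,\eta_t)$ are injective and $\Theta_t$ has positive Jacobian $\mathcal J_t$. Precompose them with the inverse of
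\begin{equation*}
(x,\zeta_1,\zeta_2)\mapsto\Big(x,\int_0^{\zeta_1}\mathcal J_t(x,s,\zeta_2)\,ds,\ \zeta_2\Big),
\end{equation*}
which is the identity for $t=0,1$. The Jacobian becomes $1$, and the lemma holds for small $R$. Conjugating by a dilation in $\zeta$ gives every $R$.
\end{proof}

\section{Entire conjugacies}\label{app:entire}

Let $d>2r$ and write $\R^{2d}=(T^*\C)^r\times\R^{2d-4r}$. The first factor has positions $a_j\in\C$ and momenta $b_j\in\C$. For $x\in\T^r$, let $R_x$ multiply $(a_j,b_j)$ by $e^{2\pi\ii x_j}$ and fix the second factor. Then $R_x$ is the time-one map of $x\cdot L$, where the quadratic function $L_j$ is $2\pi$ times the $j$th angular momentum.

For a closed subgroup $G\subset\T^r$, let $\mathcal E_G$ consist of those $g\in\mathcal E$ that commute with $R_x$ for all $x\in G$ and preserve $v\cdot L$ whenever the line $\R v$ projects into $G$.

\begin{lemma}\label{lem:entire}
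The time-one map of a compactly supported, $G$-invariant, time-dependent Hamiltonian on $\R^{2d}$ is a limit of elements of $\mathcal E_G$, in $C^1$ on compact sets.
\end{lemma}

\begin{proof}
Call a real polynomial complete if its flow extends to an entire map $\C\times\C^{2d}\to\C^{2d}$. The real-time flow maps of complete $G$-invariant polynomials lie in $\mathcal E_G$. Let $\mathcal L$ be the real Lie algebra generated by these polynomials. We claim that it contains every real $G$-invariant polynomial.

Let $\mathcal P$ be the space of real polynomials on $\R^{2d-4r}$. Let $\mathcal S$ be the space of real invariant polynomials $A$ on $(T^*\C)^r$ with $A\mathcal P\subset\mathcal L$. If $A$ is complete and $l$ is a linear form on $\R^{2d-4r}$, then $Al^j$ is complete. Indeed, $A$ and $l$ are conserved, so the flow follows that of $A$ at constant speed in the first factor and is a translation in the second. The powers $l^j$ span $\mathcal P$. Thus $\mathcal S$ contains the invariant polynomials of degree at most two, and the invariant polynomials in the positions alone.

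Let $A,B\in\mathcal S$ and $F\in\mathcal P$, and let $q$ be a position coordinate of $\R^{2d-4r}$. Then
\begin{align*}
\{A,B\}F&=\{AF,B\},\\
AB\{F,q\}&=\{AF,Bq\}-\{A,B\}Fq .
\end{align*}
Since $\{F,q\}$ ranges over $\mathcal P$, the space $\mathcal S$ is closed under brackets and products.

Now complexify. An invariant polynomial is a sum of invariant monomials in $a_j,\bar a_j,b_j,\bar b_j$. From such a monomial, split off the invariant quadratic factors $a_j\bar a_j$, $a_j\bar b_j$, $b_j\bar a_j$, $b_j\bar b_j$ as long as possible. For each $j$, the remainder involves only $a_j,b_j$ or only $\bar a_j,\bar b_j$. Replacing every $b$ by $a$ in it gives an invariant monomial in the positions. From this monomial we recover a nonzero multiple of the remainder by repeatedly applying the operators $b_j\partial_{a_j}+\bar b_j\partial_{\bar a_j}$, which up to sign are the brackets with $|b_j|^2/2$. So $\mathcal S$ contains all invariant polynomials on $(T^*\C)^r$, and the claim follows.

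Given the Hamiltonian in the statement, make it piecewise constant in time on a fine partition. Approximate each piece in $C^2$ on a large ball by a polynomial, and average over $G$. This changes the time-one map arbitrarily little in $C^1$ on a given compact set. Finally, apply Theorem~\ref{thm:al} to each polynomial piece on a compact complex neighborhood of the relevant real compact set. The Cauchy estimates turn uniform convergence into $C^1$ convergence.
\end{proof}

\section{Proofs of the theorems}

\subsection{Proof of Theorems~\ref{thm:map} and~\ref{thm:flow}}\label{app:main}

Take $r=1$ for Theorem~\ref{thm:map} and $r=2$ for Theorem~\ref{thm:flow}. Put $m=d-r$ and $\ell=k-r$. The hypotheses give $d>2r$ and $1\le\ell\le2m-2$.

\textbf{Model tori.} Use logarithmic polar coordinates for the positions $a_j$, together with their conjugate momenta. This identifies the full-measure set $\{a_1\cdots a_r\neq0\}\subset\R^{2d}$ symplectically with
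\begin{equation*}
M=\T^r\times\R^r\times\R^{2m-2}\times\C\ni(x,p,w,z),
\end{equation*}
and the action $R$ becomes translation of $x$.

For $0\le j\le\ell$, let $Z_j=\T^j\times\R_+\times\R^{2m-2-j}$. An area-preserving diffeomorphism $\R_+\times\R\cong\C$ identifies $Z_0$ with $\R^{2m-1}$, and $Z_{j-1}$ with $\T^{j-1}\times\C\times\R^{2m-2-j}$. The polar coordinates $(y_j,I)\mapsto\zeta=\sqrt{I/\pi}\,e^{2\pi\ii y_j}$ then give measure-preserving inclusions
\begin{equation*}
Z_\ell\subset\dots\subset Z_1\subset Z_0=\R^{2m-1}
\end{equation*}
with open images of full measure. Translation of $y_j$ in $Z_\ell$ is the restriction of rotation of $\zeta$ in $Z_{j-1}$. Write $Z_\ell=\T^\ell\times A$, and denote its inclusion in $\R\times\R^{2m-2}$ by $(E_1,E')$.

Let $\mathcal C=\R^{r-1}\times A\times\C$. For a unit vector $\xi\in\R^r$ and $c=(p_0,\varrho,z)\in\mathcal C$, define $u_{\xi,c}:\T^r\times\T^\ell\to M$ by
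\begin{equation*}
u_{\xi,c}(x,y)=\big(x,\ E_1(y,\varrho)\xi+p_0\xi^\perp,\ E'(y,\varrho),\ z\big).
\end{equation*}
Here $\xi^\perp$ is $\xi$ turned by a right angle, and the term $p_0\xi^\perp$ is absent if $r=1$. The map $(\tau,c)\mapsto u_{\xi,c}(\tau)$ is a measure-preserving diffeomorphism from $\T^k\times\mathcal C$ onto an open set of full measure in $\R^{2d}$.

\begin{lemma}\label{lem:twist}
Let $\nu\in\Z^r\setminus\{0\}$, $\xi=\nu/|\nu|$, $1\le j\le\ell$, and
\begin{gather*}
G=\{x\in\T^r:\nu\cdot x=0\text{ in }\T\},\\
\sigma(x,y)=(x,\ y+2(\nu\cdot x)e_j).
\end{gather*}
Let $K\subset\mathcal C$ be compact, $0<\beta<1/2$ and $\eps>0$. There are $g\in\mathcal E_G$ and a compact $K'\subset K$ with $|K\setminus K'|<\eps$ such that, for each $c\in K'$ and some $\tau_c\in\T^k$,
\begin{equation*}
\|g\circ u_{\xi,c}-u_{\xi,c}(\sigma(\cdot)+\tau_c)\|_{C^\beta}<\eps .
\end{equation*}
\end{lemma}

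\begin{proof}
Let $W=\T\times\R\times\R^{2m-2}\ni(x',p',w)$ carry the form $|\nu|^{-1}dp'\wedge dx'$ plus the standard form in $w$. Its volume is a constant multiple of Lebesgue measure. Define $\Pi:M\to W\times\C$ by
\begin{equation*}
\Pi(x,p,w,z)=(\nu\cdot x,\ \xi\cdot p,\ w,\ z).
\end{equation*}
For large $R$, the $W$-components of the maps $\Pi\circ u_{\xi,c}$, $c\in K$, take values in a compact subset of
\begin{equation*}
N=\T\times\T^{j-1}\times\{|\zeta|<R\}\times\R^{2m-2-j},
\end{equation*}
which is open in $\T\times Z_{j-1}\subset W$. Let $(f_t,\eta_t):N\to W\times\R$ be given by Lemma~\ref{lem:belt} in the variables $(x',\zeta)$, with the other variables fixed. The hypotheses of Lemma~\ref{lem:immersed} hold, $f_0$ is the inclusion, and
\begin{equation*}
(f_1\times\id)\circ\Pi\circ u_{\xi,c}=\Pi\circ u_{\xi,c}\circ\sigma .
\end{equation*}
Each torus has constant $z$. Lemma~\ref{lem:immersed} therefore gives a compactly supported Hamiltonian $F_t$ on $W\times\C$, with time-one map $g'$, such that $g'\circ\Pi\circ u_{\xi,c}$ is as close as we wish to $\Pi\circ u_{\xi,c}\circ\sigma$ in $C^\beta$. This holds for all $c$ in a compact set $K'\subset K$ with $|K\setminus K'|<\eps$.

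The Hamiltonian $F_t\circ\Pi$ is $G$-invariant, and its equations include
\begin{equation*}
\dot x=(\partial_{p'}F_t)\,\xi,\qquad \dot p=-(\partial_{x'}F_t)\,\nu .
\end{equation*}
Hence its time-one map $\tilde g$ satisfies $\Pi\circ\tilde g=g'\circ\Pi$, preserves $\xi^\perp\cdot p$, and moves $x$ by $s\,\xi$ for a smooth real function $s$. On a torus with $c\in K'$, the displacement $|\nu|s$ of $x'$ is $C^\beta$-small modulo $1$. As the torus is connected, $s$ is $C^\beta$-close to a constant $s_c$ there. So $\tilde g$ satisfies the required inequality with $\tau_c=(s_c\xi,0)$, and we may take the error below $\eps/2$.

If $r=2$, multiply the Hamiltonian by a cutoff function of the conserved quantity $\xi^\perp\cdot p$, equal to $1$ near the values that occur for $c\in K$. It then has compact support in $M$ and extends by zero to $\R^{2d}$. Lemma~\ref{lem:entire} replaces $\tilde g$ by an element of $\mathcal E_G$.
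\end{proof}

\textbf{Approximating systems.} For $v\in\R^r\setminus\{0\}$, let $\xi(v)=1$ if $r=1$ and $\xi(v)=v^\perp/|v|$ if $r=2$. We construct $h_n\in\mathcal E$, integer $\ell\times r$ matrices $B_n$, and nonzero vectors $v_n\in\mathbb Q^r$. They determine
\begin{gather*}
H_n=(v_n\cdot L)\circ h_n^{-1},\qquad \Phi_n=h_n\circ R_{v_n}\circ h_n^{-1},\\
\alpha_n=(v_n,B_nv_n),\\
U_{n,c}(x,y)=h_n\big(u_{\xi(v_n),c}(x,y-B_nx)\big).
\end{gather*}
By construction $\Phi_n=\phi^1_{H_n}$ and
\begin{equation}\label{eq:conj}
\phi_{H_n}^t(U_{n,c}(\tau))=U_{n,c}(\tau+t\alpha_n).
\end{equation}
The map $(\tau,c)\mapsto U_{n,c}(\tau)$ is again a measure-preserving diffeomorphism onto a set of full measure.

If $r=1$ we only use $t=1$ and regard $\alpha_n$ as a point of $\T^k$. Products $l\cdot\alpha$ with $l\in\Z^k$ are then read in $\T$. Enumerate $\Z^k\setminus\{0\}$ as $l_1,l_2,\dots$, and let $\B_s$ be the closed ball of radius $s$ about the origin of $\R^{2d}$.

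To start, take $h_1=\id$, $O_1=O$, and $v_1,B_1$ with $\alpha_1\in O$. This is possible because, for nonresonant $v$, the vectors $Bv$ are dense, and we may afterwards move $v$ to a nearby rational vector.

\textbf{Inductive step.} Suppose that $h_n,B_n,v_n$ and an open set $O_n\ni\alpha_n$ are given. Choose a compact $K_n\subset\mathcal C$, containing the earlier ones, such that the tori $U_{n,c}$ with $c\in K_n$ cover $\B_n$ up to measure $2^{-n}$. Choose $0<\delta_n\le1$ such that $|\B_{n+\delta_n}\setminus\B_n|\le2^{-n}$ and
\begin{equation}\label{eq:inj}
|U_{n,c}(\tau)-U_{n,c}(\tau')|\ge3\delta_n
\end{equation}
whenever $c\in K_n$ and $\mathrm{dist}(\tau,\tau')\ge1/n$. Put
\begin{equation*}
\eps_n=2^{-n}\min(\delta_1,\dots,\delta_n),\qquad \beta_n=\tfrac12-\tfrac1{n+2}.
\end{equation*}
We find the next data, a compact $K_n'\subset K_n$ with $|K_n\setminus K_n'|\le2^{-n}$, and an open set $O_{n+1}\ni\alpha_{n+1}$ with the following properties.
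\begin{enumerate}[(a)]
\item For each $c\in K_n'$, some translate $U_{n+1,c}(\cdot+\tau)$ is within $\eps_n$ of $U_{n,c}$ in $C^{\beta_n}$.
\item On the ball of radius $n$ in $\C^{2d}$, we have $|\Phi_{n+1}^{\pm1}-\Phi_n^{\pm1}|\le2^{-n}$ if $r=1$, and $|H_{n+1}-H_n|\le2^{-n}$ if $r=2$.
\item The closure of $O_{n+1}$ lies in $O_n$, has diameter at most $2^{-n}$, and contains no $\alpha$ with $l_n\cdot\alpha=0$.
\end{enumerate}

Let $\nu$ be the denominator of $v_n$ if $r=1$, and an integer vector positively proportional to $\xi(v_n)$ if $r=2$. The group $G$ of Lemma~\ref{lem:twist} contains $v_n$ in the first case and the image of $\R v_n$ in the second. Write $l_n=(l',l'')\in\Z^r\times\Z^\ell$.

If $l'+B_n^Tl''\neq0$, put $h_{n+1}=h_n$, $B_{n+1}=B_n$ and $K_n'=K_n$. Otherwise $l''_j\neq0$ for some $j$. In that case take $g$ and $K_n'$ from Lemma~\ref{lem:twist}, applied to $K_n$ and $\beta_n$, and put
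\begin{equation*}
h_{n+1}=h_n\circ g,\qquad B_{n+1}=B_n+2e_j\nu^T .
\end{equation*}
In both cases $l'+B_{n+1}^Tl''\neq0$.

First try $v_{n+1}=v_n$. In the first case nothing has changed. In the second, $g\in\mathcal E_G$ gives $\Phi_{n+1}=\Phi_n$ if $r=1$ and $H_{n+1}=H_n$ if $r=2$. Also $\alpha_{n+1}=\alpha_n$, since $\nu\cdot v_n$ is an integer if $r=1$ and is zero if $r=2$. Finally,
\begin{equation*}
\sigma(x,y-B_{n+1}x)=(x,y-B_nx).
\end{equation*}
Since $h_n$ and $B_{n+1}$ are fixed before $g$ is chosen, a small enough $\eps$ in Lemma~\ref{lem:twist} gives (a) with $\eps_n/2$ in place of $\eps_n$.

Now keep $h_{n+1}$ and $B_{n+1}$ fixed. All the objects depend continuously on $v_{n+1}$, so (a), (b) and $\alpha_{n+1}\in O_n$ hold for every $v_{n+1}$ near $v_n$. The quantity
\begin{equation*}
l_n\cdot\alpha_{n+1}=(l'+B_{n+1}^Tl'')\cdot v_{n+1}
\end{equation*}
is nonzero for a suitable rational $v_{n+1}$ in that neighborhood. A small ball $O_{n+1}$ about $\alpha_{n+1}$ then satisfies (c).

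\textbf{The limit.} By (c), $\alpha_n$ converges to a nonresonant $\alpha\in O$. By (b), for $r=1$ the maps $\Phi_n^{\pm1}$ converge locally uniformly on $\C^{2d}$ to mutually inverse maps $\Phi^{\pm1}$, and $\Phi\in\mathcal E$. For $r=2$ the functions $H_n$ converge in the same way to an entire Hamiltonian $H$.

Fix $n$ and let $\Gamma=\bigcap_{i\ge n}K_i'$. This set is compact, and $|K_n\setminus\Gamma|\le2^{1-n}$. Let $c\in\Gamma$. By (a), suitable translates $\tilde U_{i,c}$ of $U_{i,c}$, with $\tilde U_{n,c}=U_{n,c}$, converge to a map $U_c$ in $C^\beta$ for every $\beta<1/2$. Since $\sum_{j\ge i}\eps_j\le\delta_i$, we have
\begin{equation}\label{eq:tail}
\|\tilde U_{j,c}-\tilde U_{i,c}\|_\infty\le\delta_i\qquad(j\ge i\ge n).
\end{equation}
Together with \eqref{eq:inj}, this gives $|U_c(\tau)-U_c(\tau')|\ge\delta_i$ whenever $\mathrm{dist}(\tau,\tau')\ge1/i$. So $U_c$ is injective. Equation \eqref{eq:conj} holds for the translates and passes to the limit; for $r=2$ we use the integral form of Hamilton's equations. Hence $U_c$ is a quasi-periodic $k$-torus with frequency vector $\alpha$.

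\textbf{Full measure.} Let $S_i$ be the union of the sets $U_{i,c}(\T^k)$ over $c\in\Gamma$, and $S$ the union of the sets $U_c(\T^k)$. The maps $c\mapsto U_{i,c}(\T^k)$ are continuous for the Hausdorff metric and converge uniformly on $\Gamma$. So $S$ is compact and $S_i\to S$ in that metric.

By \eqref{eq:tail}, $U_{n,c}(\tau)\in\B_n$ implies $\tilde U_{i,c}(\tau)\in\B_{n+\delta_n}$. Translations preserve the measure of $\T^k$, so Fubini's theorem gives
\begin{equation*}
|S_i\cap\B_{n+\delta_n}|\ge|S_n\cap\B_n|\ge|\B_n|-3\cdot2^{-n}.
\end{equation*}
Every neighborhood of the compact set $S\cap\B_{n+\delta_n}$ contains $S_i\cap\B_{n+\delta_n}$ for large $i$. The same lower bound therefore holds for $|S\cap\B_{n+\delta_n}|$, and $|\B_n\setminus S|\le4\cdot2^{-n}$. Letting $n\to\infty$ shows that the limit tori cover almost all of $\R^{2d}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

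(i) By invariance of domain, a closed manifold of dimension at least $2d$ does not embed in $\R^{2d}$.

(ii) Suppose that $k=2d-1$, and let $V=u(\T^k)$. The function $H$ is constant on $V$, because orbits are dense there. Its differential does not vanish on $V$, because $V$ contains no equilibrium. By invariance of domain, $V$ is open in the regular part of its energy level. So $V$ is a closed smooth hypersurface.

The form $\omega^{d-1}|_V$ vanishes nowhere and its kernel is spanned by $X_H$. It therefore equals $i_{X_H}\Omega$ for a volume form $\Omega$, which is invariant under the flow. Let $f:V\to\T$ be smooth and uniformly close to the first component of $u^{-1}$. The time averages of $df(X_H)$ converge uniformly to $\alpha_1$. Hence
\begin{equation*}
\alpha_1\int_V\Omega=\int_V df(X_H)\,\Omega=\int_V df\wedge\omega^{d-1}=0,
\end{equation*}
because $\omega^{d-1}$ is exact for $d\ge2$. This contradicts $\alpha_1\neq0$.

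(iii) It suffices to treat a map $\Phi$, since for a flow we may take a time-$h$ map with $h\alpha$ nonresonant. Let $u_\eps$ be a mollification of $u$ at the dyadic scale $\eps$, so that
\begin{equation*}
\|u_\eps-u\|_\infty=O(\eps^\beta),\qquad \|du_\eps\|_\infty=O(\eps^{\beta-1}).
\end{equation*}
For smooth $v,w:\T^k\to\R^{2d}$ we have
\begin{equation}\label{eq:primitive}
v^*\omega-w^*\omega=d\big(\tfrac12\,\omega(v-w,\ dv+dw)\big).
\end{equation}
Apply this to consecutive mollifications and sum, using $\beta>1/2$. The forms $u_\eps^*\omega$ converge to a distribution $\Omega$, and $u_\eps^*\omega=\Omega+d\gamma_\eps$ with $\gamma_\eps$ continuous and $\|\gamma_\eps\|_\infty=O(\eps^{2\beta-1})$.

Next apply \eqref{eq:primitive} to $v=\Phi\circ u_\eps$ and $w=u_\eps(\cdot+\alpha)$. These maps differ by $O(\eps^\beta)$, and $v^*\omega=u_\eps^*\omega$. In the limit, $\Omega$ is invariant under translation by $\alpha$. By nonresonance its nonconstant Fourier coefficients vanish. Its mean also vanishes, as it is a limit of exact forms. Thus $u_\eps^*\omega=d\gamma_\eps$.

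The rest is the argument of \cite{gromov,hms}. Suppose that $k>d$, and take a flat closed $(d+1)$-ball $P\subset\T^k$. Identify $\partial P$ with the unit sphere of $\R^{d+1}$. By Tietze's theorem and smoothing, there is a smooth $F:\R^{2d}\to\R^{d+1}$ with $|F\circ u-\id|<1/4$ on $\partial P$. Let $\eta$ be the pullback by $F$ of a smooth $d$-form that equals the normalized solid angle form outside the ball of radius $1/2$. Then $\int_{\partial P}u_\eps^*\eta=1$ for small $\eps$.

Multiplication by $\omega$ is an isomorphism from $(d-1)$-forms to $(d+1)$-forms on $\R^{2d}$, so $d\eta=\omega\wedge\kappa$ for a smooth $(d-1)$-form $\kappa$. By Stokes' theorem,
\begin{align*}
1&=\int_P d\gamma_\eps\wedge u_\eps^*\kappa\\
&=\int_{\partial P}\gamma_\eps\wedge u_\eps^*\kappa+\int_P\gamma_\eps\wedge u_\eps^*d\kappa\\
&=O\big(\eps^{\,2\beta-1+d(\beta-1)}\big).
\end{align*}
The integration by parts is justified by mollifying $\gamma_\eps$ on $\T^k$, since $\gamma_\eps$ and $d\gamma_\eps$ are both continuous. The exponent equals $(d+2)\beta-(d+1)>0$, which gives a contradiction as $\eps\to0$. \hfill$\square$

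\end{document}
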